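\documentclass[journal,12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\def\ZZ{\mathbb Z}
\def\FF{\mathbb F}
\def\rE{{\rm E}}
\def\Pr{{\rm Pr}}
\def\rk{{\rm rk}}
\def\Tr{{\rm Tr}\,}
\newtheorem{Lmm}{Lemma}
\newtheorem{Thm}{Theorem}
\newtheorem{Dfn}{Definition}
\newtheorem{Crl}{Corollary}

\begin{document}
\title{Bad Seeds of Circulant Hash Functions: Privacy Amplification of Memoryless Sources with Very Weak Random Seeds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The security bound of Hayashi and Tsurumaru loses one key bit for each bit of min-entropy missing from the random seed. We ask which seeds cause this loss. For general sources, we show that their penalty is unavoidable for every linear hash function. For memoryless sources the answer is different. We consider their hash functions on a fixed number of blocks over $\FF_{2^{p-1}}$, where $p$ is a large prime with primitive root $2$. For $f_{\rm F1}$ and $f_{\rm F2}$, a seed fails to extract the optimal rate of collision entropy exactly when it satisfies a sparse relation among the $p$-th roots of unity. At key rates below the conditional collision entropy, $f_{\rm F2}$ is exponentially secure against quantum side information with a seed of any positive min-entropy rate. The key tool is an asymptotic formula, with non-explicit constants, for the rank of a random set of columns of any binary block circulant matrix with a bounded number of block columns.
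\end{abstract}

\section{Introduction}
\IEEEPARstart{P}{rivacy} amplification turns a partially secret string into a secret key by means of a hash function selected by a public random seed. Physical random number generators are imperfect, so one needs to know what happens when the seed is not uniform.

Hayashi and Tsurumaru \cite{HT} constructed linear hash functions $f_{\rm F1}$ and $f_{\rm F2}$ from $n$ bits to $m$ bits, with seed length $d=n-m$ and complexity $O(n\log n)$. Their implementation uses circulant matrices whose size is a prime $p$ with primitive root $2$; we call such $p$ an {\it Artin prime}. They also showed that a $\delta$-almost dual universal$_2$ hash function has error at most
\begin{equation}
\sqrt{\delta}\,2^{\frac{d-h}{2}}\,2^{\frac{m-t}{2}}
\label{ht}
\end{equation}
when the source has conditional collision entropy $t$ and the seed has min-entropy $h$. The penalty factor $2^{(d-h)/2}$ comes from an average over all seeds, which gives no information on an individual seed.

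The goal of this paper is to determine {\it which seeds are bad, and whether there are enough of them to justify the penalty}. For general sources there are enough. We show that no linear hash function improves \eqref{ht} with $\delta=1$ by more than a factor $8$ (Theorem \ref{general}, for $m\ge3$ and $1\le t<n$).

Our main results concern memoryless sources, that is, independent bits each of which has collision entropy at least $\tau$ given its own quantum side information. We fix the number $l$ of input blocks and let $p$ be a large Artin prime.
\begin{enumerate}
\item We characterize the seeds of $f_{\rm F1}$ and $f_{\rm F2}$ whose output always has collision entropy at least $\min(m,\tau n)-o(n)$ (Theorem \ref{iff}). For $n=2m$, the exceptions are the quotients of two polynomials with boundedly many terms.
\item For $f_{\rm F2}$, seed min-entropy $\omega(\log n)$ is necessary and sufficient to guarantee this output entropy (Corollary \ref{log}).
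\item If $\tau>m/n$, then $f_{\rm F2}$ has exponentially small error with a seed of any positive min-entropy rate. The same holds for a new hash function $f_{\rm C}$ of any fixed rational rate (Theorem \ref{weak}).
\end{enumerate}
Table \ref{tab} compares these results with \eqref{ht}. The condition on $p$ was imposed in \cite{HT} for the sake of fast arithmetic. Here it is what provides the security, and the modified Toeplitz matrix has no such property.

\begin{table}[ht]
\caption{Seed min-entropy $h$ for memoryless sources with $m/n<\tau<1$ ($l$ fixed, $p$ a large Artin prime)}
\label{tab}
\centering
\begin{tabular}{|l|c|c|c|}\hline
&seed length&leakage $o(n)$&error $2^{-\Omega(n)}$\\\hline
$f_{\rm F1}$, $f_{\rm F2}$ by \eqref{ht}&$n-m$&$(1-\tau)n$&$(1-\tau)n+\Omega(n)$\\\hline
$f_{\rm F1}$, this paper&$n-m$&$n-2m+\omega(\log n)$&$n-2m+\Omega(n)$\\\hline
$f_{\rm F2}$, this paper&$n-m$&$\omega(\log n)$&any $\Omega(n)$\\\hline
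$f_{\rm C}$, this paper&$n/l$&$\omega(\log n)$&any $\Omega(n)$\\\hline
modified Toeplitz&$n-1$&\multicolumn{2}{c|}{$m-o(n)$ is necessary}\\\hline
\end{tabular}
\end{table}

The proofs rest on a formula for the rank of a random set of columns of a block circulant matrix (Theorem \ref{rank}). Up to $o(p)$, this rank is determined by the action of the matrix on modules generated by words of bounded weight. The formula holds for every circulant size, prime or not. Sharp thresholds were used for a related purpose in \cite{K+,KCP}, where a large symmetry group makes every influence small. Our symmetry group gives no such bound, and some seeds are in fact bad. We instead show that the influential coordinates produce low-weight words which account for the whole loss of rank.

Three restrictions should be kept in mind. The rate we obtain is the collision entropy, and we reach the Shannon entropy only for erasure side information. The constants come from a compactness argument and are not explicit. Finally, asymptotic statements on the hash functions refer to sequences of Artin primes. That there are infinitely many is Artin's conjecture, which holds under the generalized Riemann hypothesis \cite{Hoo}.

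Sections \ref{s2} and \ref{s3} introduce the hash functions and the security criteria. Section \ref{s4} treats general sources. Section \ref{s5} gives the rank formula, and Section \ref{s6} applies it to memoryless sources. Section \ref{s7} compares the results with earlier work. The appendices prove the lemma on which the rank formula is based.

\section{Hash functions using circulant matrices}\label{s2}
\subsection{Finite field and weight}
Logarithms have base $2$. Let $p$ be an Artin prime and $k=p-1$. Then $K=\FF_2(\zeta)$ has $2^k$ elements, where $\zeta$ is a primitive $p$-th root of unity. Each $z\in K$ has exactly two expansions $\sum_{i\in\ZZ_p}\gamma_i\zeta^i$ with $\gamma_i\in\FF_2$, and they are complementary. The {\it weight} $\|z\|$ is the smaller of their Hamming weights. It is subadditive and submultiplicative. The weight of a vector is the sum of the weights of its entries. At most
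\[
\mathcal B(w):=\sum_{i\le w}\binom{lp}{i}
\]
vectors of $K^l$ have weight at most $w$.

As in \cite[Appendix D]{HT}, a string $a\in\FF_2^k$ is converted to a field element by appending its parity:
\[
\iota(a):=\sum_{i=0}^{k-1}a_i(\zeta^i+\zeta^k).
\]
Let $1\le j<l$, $n=lk$ and $m=jk$. Throughout, $G$ is a $j\times l$ matrix over $K$ of rank $j$. Applying $\iota$ blockwise, we obtain a surjective linear function
\[
f_G:=\iota^{-1}\circ G\circ\iota:\ \FF_2^n\to\FF_2^m.
\]
We denote the row space of its binary matrix by $C_G$.

\begin{Lmm}\label{rows}
For $c$ in the row space of $G$, write $c_b=\sum_i\gamma_{b,i}\zeta^i$ with $\gamma_{b,1}=0$. The map $c\mapsto(\gamma_{b,-i})_{1\le b\le l,\,0\le i<k}$ is a bijection onto $C_G$, and the image of $c$ has Hamming weight at least $\|c\|$.
\end{Lmm}
\begin{IEEEproof}
The elements of $C_G$ are the linear forms $a\mapsto\Tr\sum_bc_b\iota(a_b)$, where the trace is that of $K/\FF_2$. Since $\Tr1=0$ and $\Tr\zeta^i=1$ for $i\ne0$, the coefficient of $a_{b,i}$ is $\gamma_{b,-i}+\gamma_{b,-k}=\gamma_{b,-i}$. The index $-i$ runs over $\ZZ_p\setminus\{1\}$.
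\end{IEEEproof}

\subsection{Random hash functions}
\begin{Dfn}
Let the entries of $G(r)$ be polynomials in a seed $r\in K^s$, whose length is $d=sk$. We call $G(r)$ {\it nondegenerate of degree $D$} if it has rank $j$ for all $r$, and its $j\times j$ minors are polynomials of degree at most $D$ that are linearly independent over $K$.
\end{Dfn}

The first two of the following examples are the hash functions of \cite{HT}.
\begin{itemize}
\item $f_{\rm F1}$ has $j=1$ and $G(r)=(r_1,\dots,r_{l-1},1)$. Here $d=(l-1)k$ and $D=1$.
\item $f_{\rm F2}$ has $j=l-1$ and $G(r)=(I_{l-1}\,|\,(r,\dots,r^{l-1})^T)$. Its minors are $1,r,\dots,r^{l-1}$, so $d=k$ and $D=l-1$.
\item $f_{\rm C}$ has arbitrary $j$ and $G(r)=(I_j\,|\,Y)$, where the $j(l-j)$ entries of $Y$ are $r,r^2,r^4,r^8,\dots$ in any order. Products of different sets of entries have different degrees, so the minors are linearly independent. Here $d=k$ and $D=2^{j(l-j)}$.
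\end{itemize}
For fixed $l$, each needs a bounded number of field operations and thus has complexity $O(n\log n)$ by \cite[Appendix D]{HT}.

\subsection{Generic matrices}
\begin{Dfn}
For $w\ge1$, the matrix $G$ is {\it $w$-generic} if $\dim_KG(L)=\min(j,\dim_KL)$ for every $K$-subspace $L\subset K^l$ spanned by vectors of weight at most $w$.
\end{Dfn}

\begin{Lmm}\label{det}
If $G$ is not $w$-generic, then $\det(GB)=0$ for some $l\times j$ matrix $B$ of rank $j$ whose columns have weight at most $w$.
\end{Lmm}
\begin{IEEEproof}
Suppose that $e=\dim_KG(L)<\min(j,\dim_KL)$. Take $e+1$ independent vectors of weight at most $w$ in $L$. Their images are dependent. Complete them to $j$ independent columns with unit vectors.
\end{IEEEproof}

\section{Security of privacy amplification}\label{s3}
\subsection{Notations and security criteria}
For a classical-quantum state $\rho_{A,E}=\sum_a|a\rangle\langle a|\otimes\rho_a$, put $\tilde\rho_a=\rho_E^{-1/4}\rho_a\rho_E^{-1/4}$ and
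\[
H_2(A|E):=-\log\sum_a\|\tilde\rho_a\|_2^2,\qquad
d_1'(A|E):=\|\rho_{A,E}-\rho_{{\rm mix},A}\otimes\rho_E\|_1,
\]
where $\rho_{{\rm mix},A}$ is the completely mixed state. An $m$-bit output satisfies \cite{Ren,HT}
\begin{equation}
d_1'(f(A)|E)^2\le2^{m-H_2(f(A)|E)}-1.
\label{d1}
\end{equation}
The {\it leakage} $m-H(f(A)|E)$, defined by the von Neumann entropy, is at most $m-H_2(f(A)|E)$ \cite{ML}. Since $\tilde\rho_a\ge0$, we also have $H_2(f(A)|E)\le\min(m,H_2(A|E))$. The seed is always independent of $(A,E)$.

\begin{Dfn}
For $\tau\in[0,1]$, a source is {\it $\tau$-memoryless} if $\rho_{A,E}=\bigotimes_{i=1}^n\rho_{A_i,E_i}$, where each $A_i$ is a bit and $H_2(A_i|E_i)\ge\tau$.
\end{Dfn}

For a set $S$ of coordinates, $F_S$ is the space of binary words supported on $S$. We write $S\sim q$ when $S$ contains each coordinate independently with probability $q$. For a linear function $f$, let
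\[
\rk_f(q):=\rE_{S\sim q}\dim f(F_S).
\]
Dimensions without a subscript are over $\FF_2$. The quantity $\rk_f(q)$ equals $H(f(A)|E)$ for the {\it erasure source}, in which $A$ is uniform and Eve sees exactly the bits outside $S$.

\subsection{Reduction to the erasure source}
Inequality \eqref{sam} below is the case of linear codes in a theorem of Samorodnitsky \cite{Sam}. We include its short proof.

\begin{Lmm}\label{four}
Let $f:\FF_2^n\to\FF_2^m$ be linear and surjective, with row space $C$. Put $W(\beta)=\sum_{c\in C}\beta^{|c|}$ and $\beta_\tau=2^{1-\tau}-1$. Every $\tau$-memoryless source satisfies
\begin{equation}
2^{m-H_2(f(A)|E)}\le W(\beta_\tau),
\label{enum}
\end{equation}
with equality if $H_2(A_i|E_i)=\tau$ for all $i$. Moreover,
\begin{equation}
\log W(\beta_\tau)\le m-\rk_f(\tau).
\label{sam}
\end{equation}
\end{Lmm}
\begin{IEEEproof}
The MacWilliams identity reads
\begin{equation}
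W(b_1,\dots,b_n):=\sum_{c\in C}\prod_ib_i^{c_i}=2^{m-n}\sum_{a\in\ker f}\prod_i(1+(-1)^{a_i}b_i).
\label{mac}
\end{equation}
For the $i$-th bit we have $\|\tilde\rho_0+\tilde\rho_1\|_2^2=1$. Hence $b_i:=\|\tilde\rho_0-\tilde\rho_1\|_2^2=2^{1-H_2(A_i|E_i)}-1\le\beta_\tau$. Parseval's identity on $\FF_2^m$ gives $2^{m-H_2(f(A)|E)}=W(b_1,\dots,b_n)$, which proves \eqref{enum}.

Next, fix all variables but $b_i$ in $[0,1]$ and write $W=W_0+b_iW_1$. Setting $b_i=-1$ in \eqref{mac} shows that $0\le W_1\le W_0$. By concavity, $1+\beta_\tau y\le(1+y)^{1-\tau}$ for $y\in[0,1]$. Thus
\[
\log(W_0+\beta_\tau W_1)\le\tau\log W_0+(1-\tau)\log(W_0+W_1).
\]
Applying this to each variable in turn gives $\log W(\beta_\tau)\le\rE_{S\sim\tau}\dim(C\cap F_{S^c})=m-\rk_f(\tau)$.
\end{IEEEproof}

\section{Optimality of the penalty for general sources}\label{s4}
We first show that \eqref{ht} cannot be improved when only the min-entropy of the source is known. Side information is not needed for this.

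\begin{Thm}\label{general}
Let $f_r:\FF_2^n\to\FF_2^m$, $r\in\FF_2^d$, be arbitrary linear functions with $m\ge3$. For all integers $1\le t<n$ and $0\le h\le d$, there are independent $A$ and $R$ with $H_{\min}(A)\ge t$ and $H_{\min}(R)=h$ such that
\[
\rE_R\|P_{f_R(A)}-P_{U_m}\|_1\ge\frac18\min\left(1,\,2^{\frac{d-h}{2}}2^{\frac{m-t}{2}}\right),
\]
where $P_{U_m}$ is the uniform distribution on $\FF_2^m$.
\end{Thm}
\begin{IEEEproof}
Put $g=d-h$, $s=\max(1,\lceil(t-m-g+3)/2\rceil)$ and $e=t+1-2s$. Then $0\le e<n$ and $e\le m+g-2$. Let $\Sigma$ be a uniformly random subspace of codimension $e$ in the space of linear forms on $\FF_2^n$. Say that $\Sigma$ {\it hits} $r$ if $y\circ f_r\in\Sigma$ for some nonzero linear form $y$ on $\FF_2^m$.

If $f_r$ is not surjective or $e<m$, then $r$ is always hit. Otherwise it is missed with probability
\[
\prod_{i=0}^{m-1}\frac{2^n-2^{n-e+i}}{2^n-2^i}\le1-2^{m-e-2}\le1-2^{-g},
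\]
where we kept only the last factor. Hence some $\Sigma$ hits at least $2^h$ seeds. Let $R$ be uniform on $2^h$ of them.

Choose coordinates such that $\Sigma$ is spanned by $z_1,\dots,z_{n-e}$. Let $A$ be uniform on the solutions of
\[
z_1z_2+\dots+z_{2s-1}z_{2s}=0,\qquad z_{2s+1}=\dots=z_{n-e}=0.
\]
There are $2^t(1+2^{-s})$ solutions. All Fourier coefficients of $(-1)^{z_1z_2+\dots+z_{2s-1}z_{2s}}$ on $\FF_2^{2s}$ are $\pm2^{-s}$. Therefore $|\rE(-1)^{\sigma(A)}|$ is $1$ or $1/(2^s+1)$ for every $\sigma\in\Sigma$. Every seed that is hit thus has error at least $2^{-s-1}$, and $s\le\max(1,(t-m-g+4)/2)$.
\end{IEEEproof}

\section{Rank formula for block circulant matrices}\label{s5}
\subsection{Statement}
In this section and the appendices, $p$ is an arbitrary positive integer. Let $\mathcal M=(\FF_2[x]/(x^p+1))^l$, regarded as the space of binary words on $\ZZ_p\times\{1,\dots,l\}$. Multiplication by $x$ shifts all blocks cyclically. Let $f$ be any module homomorphism defined on $\mathcal M$, such as a binary matrix with circulant blocks. A submodule $L\subset\mathcal M$ is {\it $w$-sparse} if it is generated by words of Hamming weight at most $w$.

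For binary subspaces we write
\[
[V:U]:=\dim(V+U)-\dim U=\dim V-\dim(V\cap U).
\]
This quantity is increasing and submodular in $V$, and decreasing in $U$. It satisfies $[V:U]\le[V:V']+[V':U]$, and it does not increase when a linear map is applied to both spaces.

Every submodule $L$ gives an upper bound $\dim f(F_S)\le\dim f(L)+[F_S:L]$. The following theorem says that a sparse $L$ always makes this bound nearly tight.

\begin{Thm}\label{rank}
For every $l$ and $\eta>0$ there is $w$ such that, for all $p$, $f$ and $q\in[0,1]$,
\[
0\le\min_{L:\ w\text{-sparse}}\Bigl(\dim f(L)+\rE_{S\sim q}[F_S:L]\Bigr)-\rk_f(q)\le\eta p.
\]
\end{Thm}

\subsection{Construction of a sparse submodule}
For $\Phi\subset\ZZ_p$, let $P_\Phi(S)$ be the image of $F_S\cap\ker f$ under the map that sets all coordinates outside $\Phi\times\{1,\dots,l\}$ to zero. Then $f(P_\Phi(S))\subset f(F_S)$. The main step is that, for a suitable $\Phi$, this inclusion nearly survives when the right-hand side uses an independent random set.

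\begin{Lmm}\label{resample}
For every $l$ and $\gamma>0$ there is $w$ with the following property. For all $p$, $f$ and $q$, there are $q'\in[0,1]$ with $|q'-q|\le\gamma$ and $\Phi\subset\ZZ_p$ with $1\le|\Phi|\le w$ such that
\begin{itemize}
\item[(i)] some disjoint translates of $\Phi$ cover all but at most $\gamma p$ points of $\ZZ_p$;
\item[(ii)] $\rE[f(P_\Phi(S)):f(F_{S'})]\le\gamma|\Phi|$ for independent $S,S'\sim q'$.
\end{itemize}
\end{Lmm}
The proof is given in Appendix \ref{aB}.

\begin{Lmm}\label{key}
For every $l$ and $\eta>0$ there is $w$ such that, for all $p$, $f$ and $q$, some $w$-sparse submodule $L$ satisfies
\[
\rE_{S\sim q}[f(L):f(F_S)]\le\eta p,\qquad\rE_{S\sim q}[F_S\cap\ker f:L]\le\eta p.
\]
\end{Lmm}
\begin{IEEEproof}
Put $\lambda=\eta/(2l)$, and choose $\gamma>0$ with $\gamma/\lambda+2\gamma l\le\eta$. Take $q'$ and $\Phi$ from Lemma \ref{resample}. For binary subspaces $V\subset f(\mathcal M)$, define
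\[
g(V):=\rE_{S'\sim q'}[V:f(F_{S'})].
\]
The function $g(V)-\lambda\dim V$ is submodular, so the sum of two minimizers is a minimizer. Let $N$ be the largest minimizer. Since $g(xV)=g(V)$, the space $N$ is a submodule. Comparing $N$ with $0$ and with $V+N$, we obtain
\begin{equation}
g(N)\le\lambda lp,\qquad\lambda[V:N]\le g(V+N)-g(N)\le g(V).
\label{hn}
\end{equation}

Let $L$ be generated by the words of $f^{-1}(N)$ that are supported on $\Phi\times\{1,\dots,l\}$. It is $l|\Phi|$-sparse. Since $f(L)\subset N$, we have $g(f(L))\le\eta p/2$.

Next, $P_\Phi(S)\cap f^{-1}(N)\subset L$. Hence \eqref{hn} and (ii) give, for $S\sim q'$,
\[
\rE[P_\Phi(S):L]\le\rE[f(P_\Phi(S)):N]\le\gamma|\Phi|/\lambda.
\]
The same bound holds for each translate of $\Phi$. The space $F_S\cap\ker f$ is contained in the sum of the spaces $P_{\Phi+t}(S)$ over the translates in (i) and the space of words on the uncovered positions. Thus
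\[
\rE_{S\sim q'}[F_S\cap\ker f:L]\le\gamma p/\lambda+\gamma lp.
\]
Adding one coordinate to $S$ changes each of the two quantities in the lemma by at most one. Replacing $q'$ by $q$ therefore costs at most $\gamma lp\le\eta p/2$, and both bounds follow.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{rank}}
Only the second inequality remains to be shown. We use Lemma \ref{key} with $\eta_0=\eta/(2+4l/\eta)$. Start with $L_0=0$. Given $L_s$, let $f_s$ be $f$ followed by reduction modulo $f(L_s)$. Apply the lemma to $f_s$ to obtain $L_s'$, and put $L_{s+1}=L_s+L_s'$. All these submodules are $w$-sparse. Stop at the first $s$ with
\[
\dim f(L_{s+1})-\dim f(L_s)\le\eta p/2.
\]
Then $s\le2l/\eta$.

Passing from $L_a$ to $L_{a+1}$ increases $\dim(f(F_S)+f(L_a))$ by $[f_a(L_a'):f_a(F_S)]$. Hence the first bound of the lemma gives
\[
\rk_f(q)\ge\dim f(L_s)+\rk_{f_s}(q)-s\eta_0p.
\]
We also have $\dim(F_S\cap\ker f_s)\le\dim(F_S\cap L_s')+[F_S\cap\ker f_s:L_s']$. Hence the second bound gives
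\[
\rk_{f_s}(q)\ge\rE[F_S:L_s']-\eta_0p\ge\rE[F_S:L_{s+1}]-\eta_0p.
\]
Thus $L=L_{s+1}$ attains the formula with error at most $(s+1)\eta_0p+\eta p/2\le\eta p$. \hfill$\blacksquare$

\section{Security analysis for memoryless sources}\label{s6}
We now return to Artin primes and the functions $f_G$.

\subsection{Performance of an individual seed}
\begin{Thm}\label{fixed}
For every $l$ and $\eta>0$ there is $w$ such that every $w$-generic $G$, for every Artin prime, satisfies
\[
H_2(f_G(A)|E)\ge\rk_{f_G}(\tau)\ge\min(m,\tau n)-\eta n
\]
for all $\tau\in[0,1]$ and all $\tau$-memoryless sources.
\end{Thm}
\begin{IEEEproof}
The first inequality is Lemma \ref{four}. For the second, take $w$ from Theorem \ref{rank} with $\eta/2$, and enlarge it so that $w\ge l(1+4/\eta)$. Since $G$ has a nonzero kernel, $w$-genericity implies $w<lp$. Hence $2l\le\eta n/2$.

Let $\pi:\mathcal M\to K^l$ be the substitution $x\mapsto\zeta$, whose kernel has dimension $l$. Put $f=G\circ\pi$. If $L$ is $w$-sparse, then $\pi(L)$ is a $K$-subspace spanned by vectors of weight at most $w$. So $G$ is surjective or injective on it. In the first case, $\dim f(L)=m$. In the second,
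\[
\dim f(L)+[F_S:L]\ge\dim(L+F_S)-l\ge|S|-l.
\]
Theorem \ref{rank} now gives $\rk_f(\tau)\ge\min(m,\tau n)-l-\eta p/2$.

Modulo the $l$ columns of $f$ at position $k$, the other columns of $f$ agree with those of $G\circ\iota$. Thus $\rk_{f_G}(\tau)\ge\rk_f(\tau)-l$. Since $p\le n$, the claim follows.
\end{IEEEproof}

\subsection{Non-uniform random seeds}
For a $d$-bit seed $R$ with $H_{\min}(R)=h$, put
\[
u:=h-(d-k).
\]
Thus $u=h$ for $f_{\rm F2}$ and $f_{\rm C}$, and $u=h-(n-2m)$ for $f_{\rm F1}$.

\begin{Thm}\label{weak}
Fix $j$, $l$ and $D$, and let $G(r)$ be nondegenerate of degree $D$.
\begin{itemize}
\item[(a)] For every $\eta>0$ there is $c$ such that, if $u\ge c\log n$, the following holds with probability at least $1-1/n$ over $R$. For all $\tau$ and all $\tau$-memoryless sources,
\[
H_2(f_{G(R)}(A)|E)\ge\min(m,\tau n)-\eta n.
\]
\item[(b)] For every $\alpha>0$ and $\tau>j/l$ there are $c>0$ and $n_0$ such that, if $n\ge n_0$ and $u\ge\alpha n$, every $\tau$-memoryless source satisfies
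\[
\rE_Rd_1'(f_{G(R)}(A)|E)\le2^{-cn}.
\]
\end{itemize}
\end{Thm}
\begin{IEEEproof}
Let $B$ be an $l\times j$ matrix of rank $j$. By the Cauchy--Binet formula, $\det(G(r)B)$ is a nonzero polynomial of degree at most $D$. It has at most $D2^{d-k}$ zeros, so
\[
\Pr[\det(G(R)B)=0]\le D2^{-u}.
\]
Lemma \ref{det} gives
\begin{equation}
\Pr[G(R)\text{ is not $w$-generic}]\le D\,\mathcal B(w)^j2^{-u}.
\label{bad1}
\end{equation}
Since $\mathcal B(w)\le(2n)^w$, part (a) follows from Theorem \ref{fixed}.

For each nonzero row vector $v\in K^l$, there is $B$ of rank $j$ with $vB=0$. If $v$ is in the row space of $G(r)$, then $\det(G(r)B)=0$. Hence Lemma \ref{rows} gives
\begin{equation}
\Pr[C_{G(R)}\text{ has minimum distance at most }w]\le D\,\mathcal B(w)2^{-u}.
\label{bad2}
\end{equation}

For (b), we may assume $\tau<1$. Choose $\xi\in(0,1/2)$ with $2jH_b(\xi)\le\alpha/2$, where $H_b$ is the binary entropy. Since $\mathcal B(\xi n)\le2^{2nH_b(\xi)}$, the events in \eqref{bad1} and \eqref{bad2} with $w=\xi n$ have total probability at most $2D2^{-\alpha n/2}$.

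Consider any other seed. Put $\eta=\frac\xi2\log(\beta_{j/l}/\beta_\tau)>0$. For large $n$, Theorem \ref{fixed} and \eqref{sam} give $W(\beta_{j/l})\le2^{\eta n}$. By \eqref{d1} and \eqref{enum},
\[
d_1'(f_{G(r)}(A)|E)^2\le W(\beta_\tau)-1\le\left(\frac{\beta_\tau}{\beta_{j/l}}\right)^{\xi n}W(\beta_{j/l})\le2^{-\eta n}.
\]
The average error is therefore at most $2^{-\eta n/2}+4D2^{-\alpha n/2}$.
\end{IEEEproof}

\subsection{Characterization of the bad seeds of $f_{\rm F1}$ and $f_{\rm F2}$}
Let $\nu(r)$ be the least weight of a nonzero $v\in K^l$ satisfying
\begin{align*}
v_1r_1+\dots+v_{l-1}r_{l-1}+v_l&=0\qquad\text{for }f_{\rm F1},\\
v_1r+\dots+v_{l-1}r^{l-1}+v_l&=0\qquad\text{for }f_{\rm F2}.
\end{align*}
These equations define the kernel of $G(r)$ for $f_{\rm F1}$, and its row space for $f_{\rm F2}$. For $l=2$ both say that $r=v_2/v_1$.

\begin{Thm}\label{iff}
Fix $l$, and let $f=f_{G(r)}$ be $f_{\rm F1}$ or $f_{\rm F2}$. For a sequence of Artin primes $p\to\infty$ and seeds $r=r(p)$, the following are equivalent.
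\begin{itemize}
\item[(i)] $\nu(r)\to\infty$.
\item[(ii)] $H_2(f(A)|E)\ge\min(m,\tau n)-o(n)$, uniformly over $\tau$ and $\tau$-memoryless sources.
\item[(iii)] The erasure source with $q=m/n$ satisfies $H(f(A)|E)=m-o(n)$.
\end{itemize}
Moreover, for each $w$ there is $c>0$ such that, for large $p$, every seed with $\nu(r)\le w$ satisfies $H_2(f(A)|E)\le m-cn$ for every i.i.d.\ source with $H_2(A_1|E_1)=m/n$.
\end{Thm}
\begin{IEEEproof}
Suppose that $G(r)$ is not $w$-generic, and take $B$ from Lemma \ref{det}. For $f_{\rm F1}$, the column $B$ is in the kernel, so $\nu(r)\le w$. For $f_{\rm F2}$, some nonzero vector of the row space annihilates $B$. It is proportional to the vector of maximal minors of $B$, so $\nu(r)\le lw^{l-1}$. Hence (i) implies $w$-genericity for each fixed $w$ and large $p$. Theorem \ref{fixed} then gives (ii) and (iii).

Conversely, let $v$ be a nonzero solution of weight at most $w$. For $f_{\rm F1}$, the vector $(1+\zeta)v$ has an expansion with even weight in each block and total weight at most $2w$. Each cyclic shift of it that avoids position $k$ gives a nonzero word of $\ker f$. For $f_{\rm F2}$, each shift of a lightest expansion of $v$ that avoids position $1$ gives a nonzero word of $C_{G(r)}$, by Lemma \ref{rows}. In either case there are at least $p-2w$ such shifts, and each overlaps at most $4w^2$ of them. So $\ker f$ or $C_{G(r)}$ contains $\Omega(n)$ nonzero words of weight at most $2w$ with disjoint supports.

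For $q=m/n$ we have
\[
m-\rk_f(q)=\rE\dim(\ker f\cap F_S)=\rE\dim(C_{G(r)}\cap F_{S^c}).
\]
For an i.i.d.\ source with $H_2(A_1|E_1)=q$, Lemma \ref{four} and \eqref{mac} give
\[
m-H_2(f(A)|E)=\log\sum_{c\in C_{G(r)}}\beta_q^{|c|}=\log\sum_{a\in\ker f}\left(\frac{1-\beta_q}{1+\beta_q}\right)^{|a|}.
\]
Here $q$ and $\beta_q$ are constants in $(0,1)$. The disjoint words and their sums make both quantities $\Omega(n)$, with constants depending only on $l$ and $w$. This proves the last assertion, and shows that (ii) and (iii) fail whenever (i) does.
\end{IEEEproof}

\begin{Crl}\label{log}
In the setting of Theorem \ref{iff}, let $0\le u_n\le k$. The bound
\[
\rE_RH_2(f_{G(R)}(A)|E)\ge\min(m,\tau n)-o(n)
\]
holds uniformly over $\tau$, $\tau$-memoryless sources and random seeds with $u\ge u_n$ if and only if $u_n/\log n\to\infty$.
\end{Crl}
\begin{IEEEproof}
Sufficiency is Theorem \ref{weak}(a). For necessity, let the first field element of the seed be uniform among those of weight at most $w$. Let the others, if any, be independent and uniform. Then $\nu(R)\le w+1$ always, while $u\ge\log\binom pw=(w-o(1))\log n$. Apply the last assertion of Theorem \ref{iff}.
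\end{IEEEproof}

\section{Comparison to existing results}\label{s7}
\subsection{Bounds obtained by averaging over the seed}
For $f_{\rm F1}$ and $f_{\rm F2}$ we have $d+m=n$. Thus \eqref{ht} is exponentially small only when $h/n$ exceeds $1-\tau$. For an i.i.d.\ source, smoothing improves this threshold to $1-H(A_1|E_1)$, which is still positive unless the source is already perfect.

For example, take $n=2m$ and independent bits equal to $1$ with probability $1/5$. Then $H_2\approx0.556$ and $H\approx0.722$, so the smoothed bound requires $h>0.55d$. Theorem \ref{weak} allows any positive constant in place of $0.55$. At key rates between $H_2$ and $H$, the smoothed bound applies and Theorem \ref{weak}(b) does not.

\subsection{Modified Toeplitz matrix and other extractors}
Consider the modified Toeplitz matrix $(T(r)\,|\,I_m)$ and an integer $h<m$. Let the $h$ diagonals nearest to the lower left corner of $T(r)$ be uniform, and let the others be zero. The first $m-h$ output bits are then copies of input bits. An i.i.d.\ source has leakage at least $(m-h)(1-H(A_1|E_1))$. This family is both universal$_2$ and dual universal$_2$, so Theorem \ref{weak} does not follow from those properties.

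Extractors designed for weak seeds are known \cite{Raz,DPVR}, as are two-source extractors for every constant entropy rate \cite{Li}. They treat general sources, and Theorem \ref{general} places no restriction on functions that are nonlinear in the source. Our results concern the linear functions of \cite{HT} without any modification.

\subsection{Capacity-achieving codes}
For $l=2$, the row spaces of $G(r)$ form the Wozencraft ensemble \cite{Mas}. Averaging shows that most of its members achieve capacity; see, e.g., \cite{Che}. Theorem \ref{iff} shows that, for Artin primes, {\it every} sequence of its members with growing minimum distance achieves the erasure capacity in the sense of (iii). This includes the explicit codes of distance $\Omega(\sqrt k)$ of Guruswami and Li \cite{GL}.

Kudekar et al.\ \cite{K+} proved that doubly transitive codes achieve the erasure capacity. Kumar, Calderbank and Pfister \cite{KCP} weakened the assumption, but still need symmetries that fix one coordinate and move others. A nontrivial cyclic shift fixes no coordinate. The passage from erasures to other noise through \eqref{sam} and a minimum distance bound, which we used in Theorem \ref{weak}(b), follows \cite{HSS} for decoding and \cite{PB} for secrecy. Those works concern specific codes such as Reed--Muller codes, which need no seed.

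\section{Conclusion}
The penalty for a non-uniform seed is exact for linear hashing of general sources. For memoryless sources at rates below the collision entropy, it disappears for $f_{\rm F2}$ and $f_{\rm C}$ over large Artin primes, because all but very few seeds are generic.

Two questions remain open. The first is whether a generic matrix also attains the von Neumann entropy for every memoryless source. Our proof uses the monotonicity of erasures and does not decide this. The second is to find explicit constants in Theorem \ref{rank}, which a finite-length security analysis would require.

\appendices
\section{Tiles in abelian groups}\label{aA}
We need a standard fact of the kind used in the entropy theory of amenable groups \cite{OW}. Let $\Gamma$ be an abelian group. A {\it tile} is a complete set of coset representatives for a subgroup $\Lambda_0$ of finite index in a finitely generated subgroup $\Gamma_0\subset\Gamma$. For example, $\{0\}$ is a tile.

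\begin{Lmm}\label{tile}
Let $\Phi$ be a tile, $\Theta\subset\Gamma$ a finite set and $\gamma>0$. There is a tile $\Phi'$ that is a disjoint union of translates of $\Phi$ and satisfies $|\Phi'+\Theta|\le(1+\gamma)|\Phi'|$.
\end{Lmm}
\begin{IEEEproof}
Let $\Gamma_1$ be generated by $\Gamma_0$ and $\Theta$. Write $\Gamma_1/\Lambda_0$ as the direct sum of a finite group and a free abelian group, and let $\Lambda$ be the preimage of the latter. Then $\Lambda$ has finite index in $\Gamma_1$, and $\Lambda\cap\Gamma_0=\Lambda_0$. So $\Phi$ represents the cosets of $\Lambda$ in $\Gamma_0+\Lambda$. Hence some disjoint union $\Phi_1$ of translates of $\Phi$ represents the cosets of $\Lambda$ in $\Gamma_1$.

Write $\Lambda=\Lambda_{\rm tor}\oplus\ZZ^s$ and put $Q_N=\Lambda_{\rm tor}\times\{0,\dots,N-1\}^s$. The set $\Phi'=\Phi_1+Q_N$ represents the cosets of $N\ZZ^s$ in $\Gamma_1$. There is a finite $\Theta'\subset\Lambda$ with $\Phi_1+\Theta\subset\Phi_1+\Theta'$. Thus $|\Phi'+\Theta|\le|\Phi_1||Q_N+\Theta'|\le(1+o(1))|\Phi'|$ as $N\to\infty$.
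\end{IEEEproof}

\section{Proof of Lemma \ref{resample}}\label{aB}
\subsection{Preliminaries}
The {\it total influence} of an event depending on $S\sim q$ is the expected number of coordinates whose flip changes whether the event holds. We use two known results.
\begin{itemize}
\item {\it Margulis--Russo formula} \cite[Section 8.4]{OD}. The total influence of an increasing event is the derivative of its probability with respect to $q$.
\item {\it Friedgut's theorem} \cite{Fri}, \cite[Section 10.3]{OD}. For all $a,I,\theta>0$ there is $b$ with the following property. If $q\in[a,1-a]$, every event of total influence at most $I$ agrees, except with probability at most $\theta$, with an event depending on at most $b$ coordinates.
\end{itemize}

We identify a subset of $\ZZ_p$ with the corresponding coordinates in all $l$ blocks. Put $\mu_q(\Phi)=\rE_{S\sim q}\dim P_\Phi(S)$. This quantity is translation invariant, nondecreasing in $q$, and at most $l|\Phi|$. For disjoint $\Phi$ and $\Psi$, the projection from $P_{\Phi\cup\Psi}(S)$ onto $P_\Psi(S)$ has kernel $P_\Phi(S\setminus\Psi)$. Hence
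\begin{equation}
\dim P_{\Phi\cup\Psi}(S)=\dim P_\Psi(S)+\dim P_\Phi(S\setminus\Psi).
\label{chain}
\end{equation}

\subsection{Choice of $\Phi$}
Suppose that the lemma fails for some $l$ and $\gamma$. For each positive integer $i$, take a counterexample $(p_i,f_i,q_i)$ to the choice $w=i$. Fix a nonprincipal ultrafilter on the indices. Limits are taken along it, and ``most $i$'' means a set belonging to it.

Let $\Gamma$ be the ultraproduct of the groups $\ZZ_{p_i}$, and fix a representing sequence for each element. A finite set $\Phi\subset\Gamma$ then determines sets $\Phi^i\subset\ZZ_{p_i}$. Any finite list of equalities and inequalities between sums of elements of $\Gamma$ holds in $\ZZ_{p_i}$ for most $i$. Define
\[
\kappa(q):=\inf_{\Phi:\ \text{tile in }\Gamma}\ \lim_i\frac{\mu^i_q(\Phi^i)}{|\Phi|},
\]
where $\mu^i$ refers to $f_i$. The function $\kappa$ is nondecreasing with values in $[0,l]$.

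Put $\theta=\gamma/17$. By monotonicity there are $0<q_-<q_+<1$, both within $\gamma/2$ of $\lim q_i$, with $\kappa(q_+)-\kappa(q_-)<\theta$. Choose a tile $\Phi$ that attains $\kappa(q_+)$ to within $\theta$. Then every tile $\Phi'$ satisfies, for most $i$,
\begin{equation}
\frac{\mu^i_q(\Phi^i)}{|\Phi|}-\frac{\mu^i_q((\Phi')^i)}{|\Phi'|}\le2\theta\qquad\text{for all }q\in[q_-,q_+].
\label{near}
\end{equation}

\subsection{Choice of $q'$ and of two larger tiles}
The space $P_{\Phi^i}(S)$ is determined by the at most $Q=2^{l|\Phi|}$ increasing events $z\in P_{\Phi^i}(S)$. By the Margulis--Russo formula, at some $q_i'\in[q_-,q_+]$ their total influences sum to at most $Q/(q_+-q_-)$. Apply Friedgut's theorem to each event with error $\theta/(2lQ)$. We obtain $J^i\subset\ZZ_{p_i}$, of size bounded independently of $i$, such that for $S\sim q_i'$,
\begin{equation}
P_{\Phi^i}(S)\text{ equals a function of }S\cap J^i\text{ except with probability at most }\theta/(2l).
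\label{junta}
\end{equation}
Since their sizes are bounded, the sets $J^i$ come from one finite set $J\subset\Gamma$ for most $i$.

Apply Lemma \ref{tile} with $\Theta=\{0\}\cup(J-\Phi)$ to obtain a tile $\Phi'=\bigsqcup_{t\in T}(\Phi+t)$. At most $|J|\,|(\Phi'+\Theta)\setminus\Phi'|$ elements $t\in T$ have $J+t\not\subset\Phi'$. We may therefore arrange that $J+t\subset\Phi'$ for at least half of them.

Apply the lemma again to obtain a disjoint union $\Phi''$ of translates of $\Phi$ with
\[
|\Phi''+\Phi-\Phi|\le(1+\gamma)|\Phi''|.
\]

Now fix one $i\ge|\Phi|$ for which $|q_i'-q_i|\le\gamma$, inequality \eqref{near} holds for this $\Phi'$, and all the above relations between finite sets hold in $\ZZ_{p_i}$. We drop the index $i$ and verify (i) and (ii). This contradicts the choice of the counterexample.

\subsection{Proof of (i)}
Order the $p$ translates $\Phi''+g$ uniformly at random. From each, keep those constituent translates of $\Phi$ that meet no earlier translate of $\Phi''$. The sets kept are disjoint.

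A translate of $\Phi$ containing a point $z$ lies in $z+\Phi-\Phi$. So $z$ is covered whenever the first translate of $\Phi''$ that meets $z+\Phi-\Phi$ contains $z$. This has probability $|\Phi''|/|\Phi''+\Phi-\Phi|\ge1-\gamma$. Some ordering therefore leaves at most $\gamma p$ points uncovered.

\subsection{Proof of (ii)}
Let $S\sim q'$. Give the elements of $T$ independent uniform labels in $[0,1]$. Let $\Psi_t(s)$ be the union of the sets $\Phi+t'$ over all $t'\ne t$ with label less than $s$. Define
\[
\Delta_t(s):=\rE\bigl[P_{\Phi+t}(S):P_{\Phi+t}(S\setminus\Psi_t(s))\bigr]=\mu_{q'}(\Phi)-\rE\dim P_{\Phi+t}(S\setminus\Psi_t(s)).
\]
This is nonnegative and nondecreasing in $s$. Applying \eqref{chain} in the order of the labels, and then \eqref{near}, gives
\[
\sum_{t\in T}\int_0^1\Delta_t(s)\,ds=|T|\mu_{q'}(\Phi)-\mu_{q'}(\Phi')\le2\theta|\Phi||T|.
\]
Thus $\sum_t\Delta_t(1/2)\le4\theta|\Phi||T|$. Hence some $t$ with $J+t\subset\Phi'$ has $\Delta_t(1/2)\le8\theta|\Phi|$.

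The set $\Psi_t(1/2)$ has the same distribution as its complement in $\Phi'\setminus(\Phi+t)$. Fixing suitable labels and translating by $-t$, we obtain disjoint sets $\Phi,\Psi_1,\Psi_2$ whose union contains $J$, such that
\begin{equation}
\sum_{a=1}^2\rE[P_\Phi(S):P_\Phi(S\setminus\Psi_a)]\le16\theta|\Phi|.
\label{halves}
\end{equation}

Let $S'$ be an independent copy of $S$. Starting from $S_0=S$, replace the coordinates by those of $S'$ in three stages: on $\Psi_1$, then on $\Psi_2$, and then everywhere else outside $\Phi$. Call the resulting sets $S_1$, $S_2$ and $S_3$. Each has the distribution of $S$.

For $a=1,2$ we have
\[
P_\Phi(S_{a-1}\setminus\Psi_a)=P_\Phi(S_a\setminus\Psi_a)\subset P_\Phi(S_a).
\]
So \eqref{halves} and the triangle inequality give $\rE[P_\Phi(S):P_\Phi(S_2)]\le16\theta|\Phi|$. The sets $S_2$ and $S_3$ agree on $J$. By \eqref{junta}, $P_\Phi(S_2)=P_\Phi(S_3)$ except with probability at most $\theta/l$. These spaces have dimension at most $l|\Phi|$, so
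\[
\rE[P_\Phi(S):P_\Phi(S_3)]\le17\theta|\Phi|=\gamma|\Phi|.
\]

Finally, let $z\in P_\Phi(S_3)$ be the restriction of $c\in F_{S_3}\cap\ker f$. Then $f(z)=f(c+z)$, and $c+z$ is supported on $S_3\setminus\Phi\subset S'$. Hence $f(P_\Phi(S_3))\subset f(F_{S'})$. Applying $f$ to the last displayed inequality proves (ii). \hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem{Che} M. Cheraghchi, ``Capacity achieving codes from randomness condensers,'' arXiv:0901.1866, 2009.
\bibitem{DPVR} A. De, C. Portmann, T. Vidick, and R. Renner, ``Trevisan's extractor in the presence of quantum side information,'' {\it SIAM J. Comput.}, vol. 41, 2012.
\bibitem{Fri} E. Friedgut, ``Boolean functions with low average sensitivity depend on few coordinates,'' {\it Combinatorica}, vol. 18, 1998.
\bibitem{GL} V. Guruswami and S. Li, ``A deterministic construction of a large distance code from the Wozencraft ensemble,'' arXiv:2305.02484, 2023.
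\bibitem{HT} M. Hayashi and T. Tsurumaru, ``More efficient privacy amplification with less random seeds via dual universal hash function,'' {\it IEEE Trans. Inf. Theory}, vol. 62, 2016; arXiv:1311.5322.
\bibitem{HSS} J. H\c{a}z{\l}a, A. Samorodnitsky, and O. Sberlo, ``On codes decoding a constant fraction of errors on the BSC,'' in {\it Proc. STOC}, 2021.
\bibitem{Hoo} C. Hooley, ``On Artin's conjecture,'' {\it J. Reine Angew. Math.}, vol. 225, 1967.
\bibitem{K+} S. Kudekar, S. Kumar, M. Mondelli, H. D. Pfister, E. \c{S}a\c{s}o\u{g}lu, and R. Urbanke, ``Reed--Muller codes achieve capacity on erasure channels,'' {\it IEEE Trans. Inf. Theory}, vol. 63, 2017.
\bibitem{KCP} S. Kumar, R. Calderbank, and H. D. Pfister, ``Beyond double transitivity: Capacity-achieving cyclic codes on erasure channels,'' in {\it Proc. IEEE ITW}, 2016.
\bibitem{Li} X. Li, ``Asymptotically optimal two source extractors for arbitrary constant entropy rate,'' arXiv:2611.32086, 2026.
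\bibitem{Mas} J. L. Massey, {\it Threshold Decoding}. MIT Press, 1963.
\bibitem{ML} M. M\"uller-Lennert, F. Dupuis, O. Szehr, S. Fehr, and M. Tomamichel, ``On quantum R\'enyi entropies: A new generalization and some properties,'' {\it J. Math. Phys.}, vol. 54, 2013.
\bibitem{OD} R. O'Donnell, {\it Analysis of Boolean Functions}. Cambridge Univ. Press, 2014.
\bibitem{OW} D. S. Ornstein and B. Weiss, ``Entropy and isomorphism theorems for actions of amenable groups,'' {\it J. Analyse Math.}, vol. 48, 1987.
\bibitem{PB} M. Pathegama and A. Barg, ``Smoothing of binary codes, uniform distributions, and applications,'' {\it Entropy}, vol. 25, 2023.
\bibitem{Raz} R. Raz, ``Extractors with weak random seeds,'' in {\it Proc. STOC}, 2005.
\bibitem{Ren} R. Renner, ``Security of quantum key distribution,'' Ph.D. dissertation, ETH Z\"urich, 2005.
\bibitem{Sam} A. Samorodnitsky, ``An improved bound on $\ell_q$ norms of noisy functions,'' arXiv:2010.02721, 2020.
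\end{thebibliography}
\end{document}
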